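\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{parskip,booktabs,amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true]{hyperref}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\vb}{\mathbf{b}}
\newcommand{\ve}{\mathbf{e}}
\newcommand{\vg}{\mathbf{g}}
\newcommand{\vm}{\mathbf{m}}
\newcommand{\vs}{\mathbf{s}}
\newcommand{\vu}{\mathbf{u}}
\newcommand{\vw}{\mathbf{w}}
\newcommand{\vx}{\mathbf{x}}
\newcommand{\vz}{\mathbf{z}}
\newcommand{\vxi}{\bm{\xi}}
\newcommand{\vl}{\bm{\ell}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\norm}[1]{\lVert#1\rVert}
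\newcommand{\ip}[1]{\langle#1\rangle}

\title{\textbf{A Complete Classification of the Convergence Rates of Stochastic Gradient Descent between Sampling and Shuffling}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Stochastic Gradient Descent (SGD) finds an $\epsilon$-stationary point of a smooth finite sum in $O(\epsilon^{-4})$ steps with independent samples, and in $O(\epsilon^{-3})$ steps with permutations. A server in Federated Learning (FL) usually lies in between: it can influence who participates, but cannot dictate it. We determine the optimal rate for every such setting that is described by a finite menu of random participation protocols. Over all adaptive choices of protocols and of step sizes at most $1/L$, the optimal complexity is $\Theta(\epsilon^{-3-1/(2^\kappa-1)})$. Here the \emph{depth} $\kappa\in\{1,2,\ldots,\infty\}$ of the menu is computed by linear programming, and menus of depth $0$ do not allow convergence. Every depth occurs. The possible exponents are therefore exactly $4,\,10/3,\,22/7,\ldots$ and their limit $3$. For strongly convex objectives, the optimal error after $Q$ epochs over all step-size schedules is $\Theta(Q^{-2+2^{1-\kappa}})$. The upper bounds use only participation counts. The nonconvex lower bound holds for the best iterate, even if the server knows all the objectives. The results hold for FedAvg with any number of local steps.
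\end{abstract}

\section{Introduction}

Consider minimizing an average of $N\ge2$ smooth functions,
\[
f(\vx)=\frac1N\sum_{n=1}^N f_n(\vx),\qquad \vx\in\R^d,
\]
by steps $\vx\gets\vx-\gamma\nabla f_n(\vx)$. With independent uniform indices, a point with $\norm{\nabla f(\vx)}\le\epsilon$ is reached in $O(\epsilon^{-4})$ steps \citep{ghadimi}. If every epoch is a permutation of the indices, $O(\epsilon^{-3})$ steps suffice \citep{mishchenko}.

The difference is explained by the \emph{order error}, the size of the partial sums of the deviations $\nabla f_n-\nabla f$ along the order \citep{lugeneral}. These sums grow like a random walk under sampling and stay bounded under permutations. \citet{li} turned this into one analysis of all permutation schemes, including those such as GraB \citep{lugrab} that choose each permutation from the earlier epochs. They carried the analysis over to FL when every client participates once per epoch, and named less restrictive participation as an open direction.

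Once permutations are unavailable, the order error becomes a random process that the server controls only in part. Clients may be offline or drop out, and the server may be able to address a group of clients but not its members. Existing unified analyses take a bound on the order error as a hypothesis. They do not answer the following question.
\begin{center}
\emph{Given what the server can control, what is the best achievable convergence rate?}
\end{center}

We answer it for every \emph{finite participation model}. In each epoch the server picks a step size and one protocol from a finite menu, and the protocol produces a random sequence of participants. The answer depends on one invariant of the menu, its \emph{depth} $\kappa$ (Definition~\ref{def:depth}). It divides the models as follows (see Table~\ref{tab:main}).
\begin{itemize}
\item Depth $0$. Every mixture of protocols is biased, and no rule converges.
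\item Depth $1$. No rule improves on the exponent of independent sampling.
\item Depth $2\le\kappa<\infty$. The fluctuations of one protocol can be corrected by a second, whose own fluctuations can be corrected by a third, and so on for $\kappa$ levels. Each level improves the exponent.
\item Depth $\infty$. Some set of protocols can correct all of its own fluctuations. The exponent of permutations is attainable, even if no permutation can be enforced, and it cannot be improved.
\end{itemize}

\begin{table}[ht]
\centering\small
\caption{Optimal rates (Theorems~\ref{thm:nc} and~\ref{thm:sc}). Each entry is both an upper and a lower bound, up to constants that depend on the model and the problem parameters. No logarithmic factors are hidden.}
\label{tab:main}
\begin{tabular}{llll}
\toprule
\textbf{Depth}&\textbf{Example}&\textbf{Nonconvex: epochs}&\textbf{Strongly convex: error}\\
\midrule
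$0$&a group that is available too rarely&$\infty$&$1$\\
$1$&unbiased random samplers&$\epsilon^{-4}$&$Q^{-1}$\\
$2$&two-level hierarchy&$\epsilon^{-10/3}$&$Q^{-3/2}$\\
$3$&three-level hierarchy&$\epsilon^{-22/7}$&$Q^{-7/4}$\\
$\kappa$&$\kappa$-level hierarchy&$\epsilon^{-3-1/(2^\kappa-1)}$&$Q^{-2+2^{1-\kappa}}$\\
$\infty$&permutations; one spare client&$\epsilon^{-3}$&$Q^{-2}$\\
\bottomrule
\end{tabular}
\end{table}

Local updates do not change this picture, so the classification applies to FedAvg. It addresses, for plain FedAvg with exact local gradients, the two questions of \citet{wangji}: which participation patterns allow convergence, and which match the rates of idealized participation. For instance, suppose that a round uses $S$ clients. If $S$ uniformly random clients are available, the complexity is $\Theta(\epsilon^{-4})$. If $S+1$ are available, it is $\Theta(\epsilon^{-3})$.

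Our contributions are the following.
\begin{itemize}
\item Upper bounds. We introduce the depth, and give a rule that attains Table~\ref{tab:main} without looking at gradients.
\item Lower bounds. We match these rates against rules that know the whole objective. The nonconvex bound holds for every visited point, with high probability and with adaptive step sizes. It also shows that non-monotone step sizes are necessary for the optimal rate when $2\le\kappa<\infty$.
\item Case studies. We show that every depth occurs, and compute the depth of every law of i.i.d.\ client availability by a Hall-type criterion.
\end{itemize}

\section{Convergence Analysis}

\textit{Notations.} Norms are Euclidean, $[N]=\{1,\ldots,N\}$, $\one$ is the all-ones vector, $|\vw|=\sum_nw_n$ and $t_+=\max\{t,0\}$. The letters $c$ and $C$ denote positive constants that depend only on the participation model. Their values may change from line to line.

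\subsection{Setup}

\begin{assumption}\label{asm}
Each $f_n$ has an $L$-Lipschitz gradient, $\norm{\nabla f_n(\vx)-\nabla f(\vx)}\le\varsigma$ for all $n$ and $\vx$, and $f(\vx_0)-f_*\le F_0$, where $f_*=\inf f$.
\end{assumption}

\begin{definition}[Participation model]
A \emph{plan} is a finite nonempty sequence of \emph{rounds} $\vw^0,\vw^1,\ldots\in[0,\infty)^N$ with $|\vw^i|\le1$. Participation is partial: no $\vw^i$ is a multiple of $\one$. A \emph{protocol} is a finitely supported distribution on plans. A \emph{participation model} $\cA$ is a finite nonempty set of protocols.
\end{definition}

In epoch $q$, a \emph{rule} chooses a protocol $a_q\in\cA$ and a step size $\gamma_q\in[0,1/L]$. A fresh plan is then drawn from $a_q$. Starting from $\vx_q^0=\vx_q$, SGD performs
\begin{equation}\label{eq:sgd}
\vx_q^{i+1}=\vx_q^i-\gamma_q\sum_{n=1}^Nw_n^i\nabla f_n(\vx_q^i)
\end{equation}
for each round $i$ of the plan. The last point is $\vx_{q+1}$.

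A rule may be randomized, may use the entire past, and may know all the functions $f_n$. Decisions within an epoch are covered by listing each decision tree as a protocol. We call a rule a \emph{counting rule} if its step sizes are fixed in advance and it selects protocols using only the earlier plans and its own randomness.

\subsection{Order Error and Depth}

The \emph{imbalance} of a plan is $\vxi=\sum_i(\vw^i-|\vw^i|\one/N)$. It lies in $V_0=\{\vs\in\R^N:\ip{\one,\vs}=0\}$. Let $\vxi_a$ be the random imbalance under protocol $a$, and let $\vm_a=\E\vxi_a$. At any fixed point $\vx$, the step-weighted sum of the gradient deviations over several epochs equals
\[
\sum_ns_n(\nabla f_n(\vx)-\nabla f(\vx)),\qquad\text{where }\vs=\sum_q\gamma_q\vxi_q.
\]
So the order error is small whenever the controlled random walk $\vs$ is. The means $\vm_a$ give the directions in which this walk can be steered. The supports of the $\vxi_a$ give the directions in which it fluctuates.

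\begin{definition}[Depth]\label{def:depth}
For $j=1,2,\ldots$, let
\begin{align*}
\cC_j&=\{a\in\cA:\vxi_a\in V_{j-1}\text{ almost surely}\},\\
\cB_j&=\{a\in\cC_j: p_a>0\text{ for some probability vector $p$ on $\cC_j$ with }\textstyle\sum_{b}p_b\vm_b=0\},\\
V_j&=\operatorname{span}\{\vm_a:a\in\cB_j\}.
\end{align*}
The \emph{depth} $\kappa\in\{0,1,\ldots,\infty\}$ of $\cA$ is the number of indices $j$ with $\cB_j\ne\emptyset$.
\end{definition}

Since $V_j\subseteq V_{j-1}$, all three sequences are nested. If $V_j=V_{j-1}$, they are constant from $j$ on. Hence $\kappa\le N-1$ or $\kappa=\infty$. Membership in $\cB_j$ is decided by a linear program, so $\kappa$ can be computed in at most $N$ stages of linear programming.

\subsection{Main Theorems}

For $\kappa\ge1$ let $\alpha=1/(2^\kappa-1)$, with $\alpha=0$ and $2^{-\kappa}=0$ when $\kappa=\infty$. Define
\[
Q_\alpha=\frac{LF_0}{\epsilon^2}\Big(\frac{\varsigma}{\epsilon}\Big)^{1+\alpha}.
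\]

\begin{theorem}[Nonconvex objectives]\label{thm:nc}
Let $\cA$ have depth $\kappa$. There are constants $c,C$ such that the following hold for all $L,\varsigma,F_0>0$ and $0<\epsilon\le c\min\{\varsigma,LF_0/\varsigma\}$.
\begin{itemize}
\item[(a)] If $\kappa\ge1$, there is a counting rule with
\[
\min_{q\le CQ_\alpha}\E\norm{\nabla f(\vx_q)}^2\le\epsilon^2/4
\]
on every instance satisfying Assumption~\ref{asm}. Its step size is constant if $\kappa\in\{1,\infty\}$, and has period $\kappa$ otherwise.
\item[(b)] There is an instance in dimension $N+1$ satisfying Assumption~\ref{asm} such that, for every rule, with probability at least $1-\exp(-LF_0/(16\varsigma\epsilon))$, every point $\vx$ visited in the first $cQ_\alpha$ epochs has $\norm{\nabla f(\vx)}>\epsilon$. If $\kappa=0$, this holds for all epochs.
\item[(c)] If $\kappa\ge1$ and the step sizes of the rule are nonincreasing, then (b) holds with $\alpha$ replaced by $2^{1-\kappa}$.
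\end{itemize}
\end{theorem}

\begin{theorem}[Strongly convex objectives]\label{thm:sc}
Let $\cA$ have depth $\kappa$, and let $Q\ge1$.
\begin{itemize}
\item[(a)] Let $\kappa\ge1$ and $0<\mu\le L$. There is a counting rule such that, under Assumption~\ref{asm} and the condition $\norm{\nabla f}^2\ge2\mu(f-f_*)$,
\[
\E f(\vx_Q)-f_*\le C\Big(F_0+\frac{\varsigma^2}{\mu}\Big)\Big(\frac{L}{\mu Q}\Big)^{2-2^{1-\kappa}}.
\]
\item[(b)] There is an instance in dimension $N$ satisfying Assumption~\ref{asm} with $F_0=\varsigma^2/L$, in which every $f_n$ is $cL$-strongly convex, with the following property. For every rule whose step sizes are fixed in advance, and every convex combination $\hat\vx$ of $\vx_0,\ldots,\vx_Q$ with deterministic coefficients,
\[
\E f(\hat\vx)-f_*\ge c\,\frac{\varsigma^2}{L}\,Q^{-2+2^{1-\kappa}}.
\]
\end{itemize}
\end{theorem}

The proofs are in Appendices~\ref{app:upper} and~\ref{app:lower}. Informally, the exponents arise as follows. A protocol run with relative step size $\theta'$ injects variance $\theta'^2$. A second protocol that steers against it with step size $\theta$ holds the resulting imbalance at $\theta'^2/\theta$. To hold every level at $D$, the step sizes must be $1,D^{-1},D^{-3},D^{-7},\ldots$. The noise of the last level is never corrected, and it reaches $D$ after $T=D^{2^\kappa}$ epochs. The order error therefore grows like $T^{2^{-\kappa}}$.

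For the lower bounds, we build a potential function showing that no controller does better. We then couple the imbalance to a ratchet, in which every large fluctuation undoes a proportional amount of earlier progress.

\section{Case studies}

\begin{example}[Permutations]
Suppose that some protocol has $\vxi_a=0$ almost surely. It belongs to every $\cB_j$, so $\kappa=\infty$. The menu of all $N!$ permutations covers the four categories of \citet{li}. Thus no ordering rule and no adaptive step sizes improve the exponent $2/3$ in their bounds, which corresponds to $\epsilon^{-3}$.
\end{example}

\begin{example}[Unbiased samplers]
Suppose that every $\vm_a$ is zero and no $\vxi_a$ vanishes almost surely. Then $V_1=\{0\}$ and $\cC_2=\emptyset$, so $\kappa=1$. Switching adaptively among such samplers cannot improve on $\epsilon^{-4}$. In particular, classic SGD needs $\Omega(\epsilon^{-4})$ steps on an average of two smooth functions on $\R^3$, whatever adaptive step sizes in $[0,1/L]$ it uses.
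\end{example}

\begin{example}[Every depth occurs]\label{ex:tree}
Let the $N=2^k$ indices be the leaves of a complete binary tree. The server may address any internal node. The request is served by a uniformly random child of that node, in one round with equal weights, summing to one, on the leaves below the child. This model has depth $k$ (Appendix~\ref{app:cases}).

For $k=2$, there are two sites with two clients each. The server can obtain a whole random site, or a random client of a named site. Either kind of request alone has complexity $\Theta(\epsilon^{-4})$. Together they have complexity $\Theta(\epsilon^{-10/3})$, while nonincreasing step sizes need $\Omega(\epsilon^{-7/2})$.
\end{example}

\section{Federated Learning}

\textit{Setup.} Now $f_n$ belongs to client $n$. In round $i$ of epoch $q$, each client with $w_n^i>0$ takes $K$ local steps, and the server aggregates the results:
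\begin{equation}\label{eq:fl}
\vx_{q,0}^{i,n}=\vx_q^i,\qquad
\vx_{q,k+1}^{i,n}=\vx_{q,k}^{i,n}-\frac{\gamma_q}{K}\nabla f_n(\vx_{q,k}^{i,n}),\qquad
\vx_q^{i+1}=\vx_q^i+\sum_nw_n^i(\vx_{q,K}^{i,n}-\vx_q^i).
\end{equation}
This is FedAvg with global step size one. For $K=1$ it is \eqref{eq:sgd}.

\textit{Main theorem.}
\begin{theorem}\label{thm:fl}
Theorems~\ref{thm:nc} and~\ref{thm:sc} hold for \eqref{eq:fl} with every $K\ge1$, and their constants do not depend on $K$.
\end{theorem}
All proofs are written for \eqref{eq:fl}, so they establish the three theorems together.

\textit{Case studies.} The next three examples are proved in Appendix~\ref{app:cases}.

\begin{example}[Random availability]\label{ex:hall}
Let $1\le S<N$. Each epoch is one round. After the step size is set, a set $A$ of at least $S$ available clients is drawn from a fixed, arbitrary law. The server picks $S$ of them and gives each weight $1/S$. For $\emptyset\ne U\subsetneq[N]$, let
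\[
X_U=\frac{\min\{|A\cap U|,S\}}{S}-\frac{|U|}{N}.
\]
\begin{itemize}
\item If $\E X_U<0$ for some $U$, then $\kappa=0$.
\item Otherwise, if some $X_U$ has mean zero and positive variance, then $\kappa=1$.
\item In all other cases, $\kappa=\infty$.
\end{itemize}
If $A$ is a uniformly random set of size $S$, then $\kappa=1$. If it is a uniformly random set of size $S+1$, then $\kappa=\infty$.
\end{example}

\begin{example}[Dropouts]\label{ex:drop}
The server invites any $S<N$ clients. Each reports independently with the same positive probability, and the reports are averaged. An attempt with no reports is repeated. Then $\kappa=\infty$.
\end{example}

\begin{example}[Markov participation]\label{ex:markov}
Suppose that the menu depends on an observed state from a finite set. The plan and the next state are drawn from a joint law determined by the current state and protocol. Suppose also that the server can reach every state from every other state with positive probability. Let $\kappa$ be the depth of the union of the menus. If $\kappa\ge1$, then $\Theta(Q_\alpha)$ epochs are necessary and sufficient to visit an $\epsilon$-stationary point with probability $1/2$. If $\kappa=0$, no number of epochs suffices.
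\end{example}

\section{Conclusion}

The depth of a finite participation model determines the optimal exponent of SGD and FedAvg. Independent sampling and permutations are the first term and the limit of one sequence of rates, and no other exponents occur.

Three questions remain. First, our constants depend on the model, and hence on $N$. They do not distinguish Random Reshuffling from GraB, and the sharp constants for a general model are open. Second, for nonincreasing step sizes and $2\le\kappa<\infty$, we do not prove that Theorem~\ref{thm:nc}(c) is tight. Third, our lower bounds concern the updates \eqref{eq:sgd} and \eqref{eq:fl}. Amplified updates, stored gradients and reweighting beyond what the menu provides can be faster, and would need a classification of their own.

\appendix

\section{Related Work}

\textit{Unified analyses.} \citet{lugeneral}, \citet{koloskova} and \citet{li} convert bounds on the order error into convergence rates. The first of these already allows polynomial growth of the order error, and so gives intermediate rates conditionally. We determine which rates a given model can achieve, and prove converses. Our blocks, whose step sizes sum to order $1/L$, follow \citet{koloskova}.

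\textit{Client participation.} \citet{wangji} give upper bounds for a prescribed participation process. \citet{ribero} describe the achievable long-run participation frequencies and select clients to reduce the sampling variance, with an $O(1/Q)$ strongly convex rate. \citet{hu} use past visit counts to reduce the asymptotic variance. \citet{gu} and \citet{xiang} handle unavailability by modifying the algorithm. Steering counts toward a target is classical in queueing \citep{tassiulas}, and the benefit of a spare client is a form of the power of two choices \citep{azar}.

\textit{Lower bounds.} \citet{drori} prove $\Omega(\epsilon^{-4})$ bounds for SGD with general stochastic oracles. \citet{cha} prove an $\Omega(Q^{-2})$ bound for arbitrary permutations and weighted averages, with a constant step size and explicit dependence on $N$. Turning fluctuations into a one-sided bias by unequal curvature is an idea from \citet{rajput}. Our function $G$ below is a multidimensional version of it.

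\textit{Controlled random walks.} The closest classification we know is that of \citet{ajdarow}. He uses iterated linear programs to show that termination times of controlled counter systems are either polynomial of integer degree or superpolynomial. There the increments have a fixed size and the constraint is a hard boundary. Definition~\ref{def:depth} also resembles facial reduction \citep{borwein}, and the exponent $2^{-\kappa}$ parallels the error bounds of \citet{sturm}. Our proofs do not use these results.

\section{Helper Lemmas}

Throughout, $M$ is the largest number of rounds in a plan of the model, and $w_{\min}>0$ is the smallest value of $|\vw^i|$. Thus $\norm{\vxi_a}\le M$.

\begin{lemma}\label{lem:geometry}
There is $\rho\in(0,1]$ such that the following hold for all $j\ge1$.
\begin{itemize}
\item[(i)] If $\cB_j\ne\emptyset$, every vector of $V_j$ of norm at most $\rho$ is a convex combination of $\{\vm_a:a\in\cB_j\}$.
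\item[(ii)] There is $\vl_j\perp V_j$ with $\ip{\vl_j,\vm_a}\ge M$ for all $a\in\cC_j\setminus\cB_j$.
\end{itemize}
\end{lemma}
\begin{proof}
(i) Averaging the mixtures in the definition of $\cB_j$ gives a zero-mean mixture $p$ with support $\cB_j$. A small vector of $V_j$ can be written as $\sum_{a\in\cB_j}t_a\vm_a$ with small coefficients. It is then the mean of the mixture with weights $(1-\sum_bt_b)p_a+t_a$. There are finitely many distinct sets $\cB_j$, so one $\rho$ serves for all.

(ii) The convex hull of $\{\vm_a:a\in\cC_j\setminus\cB_j\}$ does not meet $V_j$. Indeed, a common point would either be zero or could be cancelled using (i). Either way some zero-mean mixture would charge $\cC_j\setminus\cB_j$. Separate this compact convex set from the subspace $V_j$ and rescale. If the set is empty, take $\vl_j=0$.
\end{proof}

The next lemma is a standard drift estimate in the style of \citet{hajek}.

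\begin{lemma}\label{lem:drift}
Let $0<\delta\le b$. Suppose that an adapted process satisfies $\vs_0=0$, $\norm{\vs_{t+1}-\vs_t}\le b$ and $\E_t\ip{\vs_t,\vs_{t+1}-\vs_t}\le-\delta\norm{\vs_t}$. Then $\E\norm{\vs_t}^2\le8b^4/\delta^2$ for all $t$.
\end{lemma}
\begin{proof}
Let $\eta=\delta/(2b^2)$ and $h(\vs)=\cosh(\eta\norm{\vs})$, so that $\nabla^2h\preceq\eta^2hI$. Since $e^{\eta b}\le2$ and $\sinh\ge\cosh-1$ on $[0,\infty)$, Taylor's theorem gives
\[
\E_th(\vs_{t+1})\le h(\vs_t)-\eta\delta(h(\vs_t)-1)+\eta^2b^2h(\vs_t)=(1-\eta\delta/2)h(\vs_t)+\eta\delta.
\]
By induction $\E h(\vs_t)\le2$. Now use $h(\vs)\ge1+\eta^2\norm{\vs}^2/2$.
\end{proof}

\section{Upper Bounds}\label{app:upper}

\subsection{The Counting Rule}

\begin{lemma}\label{lem:control}
Let $\kappa\ge1$. For each integer $T\ge1$ there is a block of at most $NT$ epochs, with deterministic numbers $\theta_t\in(0,1]$ summing to at least $T$, and a selection of protocols based on the earlier imbalances, such that $\vs_t=\sum_{t'<t}\theta_{t'}\vxi_{t'}$ satisfies
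\[
\E\norm{\vs_t}^2\le CT^{2^{1-\kappa}}
\]
at all times, including the end of the block.
\end{lemma}
\begin{proof}
We use the convention $\vs/\norm{\vs}=0$ for $\vs=0$.

If $\kappa=\infty$, pick $j$ with $V_j=V_{j-1}$. Run $T$ epochs with $\theta_t=1$. By Lemma~\ref{lem:geometry}(i), we can draw the protocol from a mixture on $\cB_j$ with mean $-\rho\vs_t/\norm{\vs_t}$. The walk stays in $V_j$, and Lemma~\ref{lem:drift} applies.

Now let $\kappa<\infty$. Put $D=T^{2^{-\kappa}}$, $\vartheta_j=D^{1-2^{\kappa-j}}$ for $1\le j\le\kappa$, and $\vartheta_{\kappa+1}=1$. These numbers are nondecreasing in $j$, and
\begin{equation}\label{eq:scales}
\vartheta_\kappa=1,\qquad \vartheta_{j+1}^2\le D\vartheta_j\quad(1\le j\le\kappa),\qquad T\vartheta_1^2=D^2.
\end{equation}
Split $V_0$ orthogonally into $U_j=V_j\cap V_{j+1}^\perp$ for $0\le j<\kappa$ and $U_\kappa=V_\kappa$. The block consists of $T$ cycles of $\kappa$ epochs. Let $\vs^{(j)}$ be the $U_j$-component of the walk at the start of a cycle. The $j$th epoch of that cycle has $\theta_t=\vartheta_j$, and draws its protocol from a mixture on $\cB_j$ with mean $-\rho\vs^{(j)}/\norm{\vs^{(j)}}$.

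Consider the increment of $\vs^{(j)}$ over one cycle. Its conditional mean is $-\rho\vartheta_j\vs^{(j)}/\norm{\vs^{(j)}}$ for $j\ge1$, and zero for $j=0$. An epoch with index $i\ge j+2$ has its imbalance in $V_{i-1}\subseteq V_{j+1}$, and contributes nothing. So the increment has norm at most $\kappa M\vartheta_{j+1}$.

For $j\ge1$, Lemma~\ref{lem:drift} and \eqref{eq:scales} give $\E\norm{\vs^{(j)}}^2\le CD^2$. The component $\vs^{(0)}$ is a martingale, so $\E\norm{\vs^{(0)}}^2\le CT\vartheta_1^2=CD^2$. Within a cycle the walk moves by at most $\kappa M$.
\end{proof}

A \emph{$T$-block} runs this procedure with step sizes $\gamma_t=\gamma\theta_t$, where $\gamma$ is chosen so that
\[
\sum_t\gamma_t=\bar\gamma:=\frac{w_{\min}}{16M^2L}.
\]
In particular $\gamma\le\bar\gamma/T$. Our rule is a sequence of such blocks, each starting from $\vs=0$.

\subsection{Descent over a Block}

\begin{lemma}\label{lem:descent}
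Under Assumption~\ref{asm}, a $T$-block started at $\vx$ ends at a point $\vx^+$ with
\[
\E f(\vx^+)\le f(\vx)-\frac cL\norm{\nabla f(\vx)}^2+\frac{C\varsigma^2}{L}T^{-2+2^{1-\kappa}}.
\]
\end{lemma}
\begin{proof}
Let $\vg=\nabla f(\vx)$ and $Z\vs=\sum_ns_n(\nabla f_n(\vx)-\vg)$. Then $Z\one=0$ and $\norm{Z\vs}\le\sqrt N\varsigma\norm{\vs}$. Let $\Delta_t$ be the largest distance from $\vx$ of a point at which a gradient is evaluated in epoch $t$ of the block. Put
\[
\mathcal E=ML\sum_t\gamma_t\Delta_t,\qquad
\phi_t=\gamma(\norm{Z\vs_t}+M\varsigma),\qquad
\bar\phi=\sum_t\frac{\gamma_t}{\bar\gamma}\phi_t,\qquad
\nu=ML\bar\gamma=\frac{w_{\min}}{16M}.
\]
Let $\tau_t$ be the sum of $\gamma_{t'}|\vw^i|$ over all rounds of the epochs $t'<t$. Comparing each gradient with its value at $\vx$ shows that the starting point $\vx_t$ of epoch $t$ satisfies
\begin{equation}\label{eq:linear}
\norm{\vx_t-\vx+\tau_t\vg+\gamma Z\vs_t}\le\mathcal E.
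\end{equation}
This also holds at the end of the block. There we write $\tau$ and $\phi_{\rm end}$, and note that $w_{\min}\bar\gamma\le\tau\le M\bar\gamma\le1/L$.

Every evaluation point of epoch $t$ is within $M\gamma_t(\norm{\vg}+\varsigma+L\Delta_t)$ of $\vx_t$. Since $\tau_t+M\gamma_t\le M\bar\gamma$ and $ML\gamma_t\le1/2$, we get $\Delta_t\le2(M\bar\gamma\norm{\vg}+\phi_t+\mathcal E)$. Summing gives $\mathcal E\le2\nu(M\bar\gamma\norm{\vg}+\bar\phi+\mathcal E)$, and therefore
\[
\mathcal E\le4\nu(M\bar\gamma\norm{\vg}+\bar\phi)\le\tau\norm{\vg}/4+\bar\phi.
\]
By \eqref{eq:linear}, $\vx^+=\vx-\tau\vg+\ve$ with $\norm{\ve}\le\tau\norm{\vg}/4+\bar\phi+\phi_{\rm end}$. Smoothness and $\tau\le1/L$ give
\[
f(\vx^+)\le f(\vx)-\frac\tau2\norm{\vg}^2+\frac{\norm{\ve}^2}{2\tau}
\le f(\vx)-\frac\tau4\norm{\vg}^2+\frac{(\bar\phi+\phi_{\rm end})^2}{\tau}.
\]
Finally $\tau\ge c/L$, and Lemma~\ref{lem:control} gives $\E\phi_t^2\le C(\varsigma/L)^2T^{-2+2^{1-\kappa}}$ for all $t$. Jensen's inequality gives the same bound for $\E\bar\phi^2$.
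\end{proof}

\subsection{Proofs of Theorems~\ref{thm:nc}(a) and~\ref{thm:sc}(a)}

\begin{proof}[Proof of Theorem~\ref{thm:nc}(a)]
Run $B$ blocks with the same $T$, and sum Lemma~\ref{lem:descent}. The average of $\E\norm{\nabla f}^2$ over the starting points of the blocks is at most $C(LF_0/B+\varsigma^2T^{-2+2^{1-\kappa}})$. Note that $1/(1-2^{-\kappa})=1+\alpha$. So $B=\lceil CLF_0/\epsilon^2\rceil$ and $T=\lceil C(\varsigma/\epsilon)^{1+\alpha}\rceil$ make this average at most $\epsilon^2/4$. Since $\epsilon\le\min\{\varsigma,\sqrt{LF_0}\}$, the number of epochs is at most $NBT\le CQ_\alpha$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sc}(a)]
Let $p=2-2^{1-\kappa}\in[1,2]$, and let $\delta_b$ be the expected optimality gap after $b$ blocks. With $\omega=c\mu/L\le1$, Lemma~\ref{lem:descent} gives $\delta_{b+1}\le e^{-\omega}\delta_b+C\varsigma^2T_b^{-p}/L$. Choose $T_b=\lceil e^{\omega b/4}\rceil$. Then
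\[
\delta_B\le e^{-p\omega B/4}\Big(F_0+\frac{C\varsigma^2}{L}\sum_{b<B}e^{-\omega(B-b)/2}\Big)
\le e^{-p\omega B/4}\Big(F_0+\frac{C\varsigma^2}{\mu}\Big).
\]
Let $B$ be the largest number of blocks that fit into $Q$ epochs, and use step size zero afterwards. The first $B+1$ blocks have at most $Ce^{\omega B/4}/\omega$ epochs. Hence $e^{-\omega B/4}\le C/(\omega Q)$, which proves the claim.
\end{proof}

\section{Lower Bounds}\label{app:lower}

It suffices to treat $L=\varsigma=1$, so that $\gamma_q\le1$. The general case follows on replacing $f_n(\vx)$ by $(\varsigma^2/L)f_n(L\vx/\varsigma)$.

\subsection{A Potential for the Imbalance}

\begin{lemma}\label{lem:potential}
Let $1\le\kappa<\infty$ and $D\ge1$. There is $\Psi:V_0\to\R$ with $\Psi(0)=0$ and Lipschitz constant at most $CD^{2^\kappa-1}$ such that
\begin{equation}\label{eq:sub}
\E\Psi(\vu+\theta\vxi_a)-\Psi(\vu)\ge\theta-\frac1D-2M\theta(\norm{\vu}+M\theta)
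\end{equation}
for all $a\in\cA$, $\vu\in V_0$ and $\theta\ge0$. If \eqref{eq:sub} is required only for $\theta\ge1/D$, the Lipschitz constant can be taken to be $CD^{2^{\kappa-1}}$.
\end{lemma}
\begin{proof}
By downward induction on $j$, we construct $\Psi_j:V_{j-1}\to\R$ that vanishes at $0$ and satisfies \eqref{eq:sub} for $a\in\cC_j$ and $\vu\in V_{j-1}$. Then $\Psi=\Psi_1$. Since $\cB_{\kappa+1}=\emptyset$, Lemma~\ref{lem:geometry}(ii) lets us start with $\Psi_{\kappa+1}(\vu)=\ip{\vl_{\kappa+1},\vu}$. Suppose now that $\Psi_{j+1}$ is given and is $\Lambda$-Lipschitz, where $\Lambda\ge1$.

\emph{Truncation.} Let $\bar\Psi$ be $\Psi_{j+1}$ clipped to $[-\Lambda^2,\Lambda^2]$. It still satisfies \eqref{eq:sub} for $a\in\cC_{j+1}$. Indeed, if $\norm{\vu}+M\theta\le\Lambda$, the clipping affects none of the points involved. Otherwise the left side is at least $-M\Lambda\theta$, and the right side is at most $\theta-2M\Lambda\theta\le-M\Lambda\theta$.

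\emph{The transverse directions.} Write $\vu\in V_{j-1}$ as $\vu'+\vz$, with $\vu'\in V_j$ and $\vz\perp V_j$. For $a\in\cC_j$, let $\bm\zeta_a$ be the component of $\vxi_a$ orthogonal to $V_j$. Then
\begin{equation}\label{eq:transverse}
\ip{\vl_j,\E\bm\zeta_a}\ge\norm{\E\bm\zeta_a}.
\end{equation}
For $a\in\cB_j$ both sides vanish, and otherwise the left side is at least $M$.

Let $\psi(\vz)=\sqrt{1+\norm{\vz}^2}-1$ and $h(\vz)=\psi(\vz)+\ip{\vl_j,\vz}$. The function $\psi$ is convex and $1$-Lipschitz. By \eqref{eq:transverse},
\begin{equation}\label{eq:bregman}
\E h(\vz+\theta\bm\zeta_a)-h(\vz)\ge\E\big[\psi(\vz+\theta\bm\zeta_a)-\psi(\vz)-\theta\ip{\nabla\psi(\vz),\bm\zeta_a}\big]\ge0.
\end{equation}
Moreover, $\psi$ is strongly convex on the ball of radius $5$. If $\psi(\vz)\le3$, then $\norm{\vz}\le4$, and the bracket is at least $c\min\{\theta^2\norm{\bm\zeta_a}^2,1\}$. If in addition $a\notin\cC_{j+1}$, then $\bm\zeta_a\ne0$ with positive probability. In that case \eqref{eq:bregman} is at least $c_*\min\{\theta^2,1\}$, for a constant $c_*\in(0,1]$.

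\emph{Extension.} Let $\Gamma=2M^2\Lambda^2D/c_*$, and define $\Psi_j=\max\{\Psi',\Psi''\}$, where
\[
\Psi'(\vu)=\bar\Psi(\vu')+\Gamma h(\vz)+\Gamma\ip{\vl_j,\vz},\qquad
\Psi''(\vu)=2\Gamma h(\vz)-2\Gamma.
\]
Then $\Psi_j(0)=0$ and $\Psi_j$ is $C\Gamma$-Lipschitz. It suffices to check \eqref{eq:sub} for a function that attains the maximum at $\vu$. Note that $\Psi'-\Psi''=\bar\Psi(\vu')+\Gamma(2-\psi(\vz))$ and $|\bar\Psi|\le\Gamma$.

If $\Psi''$ attains the maximum, then $\psi(\vz)\ge1$, so $\norm{\vu}\ge1$. The right side of \eqref{eq:sub} is nonpositive, and \eqref{eq:bregman} suffices.

If $\Psi'$ attains the maximum, then $\psi(\vz)\le3$. For $a\in\cC_{j+1}$ the component $\vz$ does not move, and \eqref{eq:sub} is inherited from $\bar\Psi$ because $\norm{\vu'}\le\norm{\vu}$. For $a\in\cC_j\setminus\cC_{j+1}$, the expected increment of $\Psi'$ is at least
\[
c_*\Gamma\min\{\theta^2,1\}-\min\{M\Lambda\theta,2\Lambda^2\}.
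\]
For $\theta>1$ this is nonnegative, while the right side of \eqref{eq:sub} is nonpositive. For $\theta\le1$ it is at least $\theta-1/D$, because
\begin{equation}\label{eq:amgm}
c_*\Gamma\theta^2+1/D\ge2M\Lambda\theta\ge(M\Lambda+1)\theta.
\end{equation}
This completes the induction. Each step changes a Lipschitz bound $CD^e$ into $CD^{2e+1}$. After $\kappa$ steps from $e=0$, the exponent is $2^\kappa-1$.

If only $\theta\ge1/D$ is considered, take $\Gamma=2M^2\Lambda\max\{\Lambda,D\}/c_*$ instead. Both \eqref{eq:amgm} and $c_*\Gamma\ge2\Lambda^2$ still hold. The exponents are now $0,1,2,4,\ldots,2^{\kappa-1}$.
\end{proof}

\subsection{The Common Part of the Instances}

For $(\vu,y)\in V_0\times\R$, let $G(\vu,y)$ be the squared distance to the convex cone $\{\norm{\vu}\le y\}$. It is convex and has a $2$-Lipschitz gradient. It equals $0$ if $\norm{\vu}\le y$, equals $\norm{\vu}^2+y^2$ if $\norm{\vu}\le-y$, and equals $(\norm{\vu}-y)^2/2$ otherwise. Hence $\nabla_{\vu}G$ is $\vu$ times a number in $[0,2]$, and
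\begin{equation}\label{eq:push}
p:=-\partial_yG=\max\{0,\ \norm{\vu}-y,\ -2y\}.
\end{equation}
Let $\vb_n=\ve_n-\one/N$, where $\ve_n$ is the $n$th coordinate vector. Both instances start at $\vu_0=0$ and have the form
\begin{equation}\label{eq:instance}
f_n=\lambda\Big[\tfrac12\norm{\vu}^2+G(\vu,y)+\text{(terms that do not involve $\vu$)}\Big]-\ip{\vb_n,\vu},
\end{equation}
where $y$ is a linear function of the remaining coordinates. We fix a constant $\lambda\le1/(16M)$ small enough that both instances have $1$-Lipschitz gradients. Since $\sum_n\vb_n=0$, we have $\norm{\nabla f_n-\nabla f}=\norm{\vb_n}\le1$.

Aggregation in \eqref{eq:fl} is a convex combination. So a convex set that is invariant under local steps contains all later points. For a function $g$ of the position, write
\[
[g]_q=\frac{\gamma_q}{K}\sum_{i}\sum_n\sum_{k<K}w_n^i\,g(\vx_{q,k}^{i,n}),\qquad E_q=[\norm{\vu}]_q.
\]
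Note that $[1]_q\le M\gamma_q$. Let $\E_q$ denote expectation given the past, including the choice of $(a_q,\gamma_q)$.

\begin{lemma}\label{lem:noise}
There are constants $C_1,C_2\ge1$ with the following property. Let $0<r\le1$, and let $\beta=r^{2+\alpha}$, or $\beta=0$ if $\kappa=0$. There is a function $\Theta$ such that, for every rule and epoch,
\begin{equation}\label{eq:basic}
\norm{\vu_q}\le1/\lambda,\qquad|\Theta(\vu_q)|\le C_1\norm{\vu_q},\qquad\gamma_q\norm{\vu_q}\le C_1E_q,
\end{equation}
and the variable $X_q=\Theta(\vu_{q+1})-\Theta(\vu_q)+C_1E_q-r\gamma_q$ satisfies
\begin{equation}\label{eq:X}
|X_q|\le C_2\gamma_q,\qquad\E_qX_q\ge\gamma_q^2-\beta.
\end{equation}
If $1\le\kappa<\infty$, one may instead take $\beta=r^{2+2^{1-\kappa}}$, and \eqref{eq:X} then holds whenever $\gamma_q\ge\beta/r$.
\end{lemma}
\begin{proof}
Write $\gamma=\gamma_q$ and $\gamma'=\gamma/K$. A local step of client $n$ has the form $\vu\mapsto(1-\gamma'\lambda\tau)\vu+\gamma'\vb_n$ with $\tau\in[1,3]$. So the ball of radius $1/\lambda$ is invariant, and $E_q\le C\gamma$.

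Consider one local trajectory $\vz_0,\ldots,\vz_K$ of the $\vu$-coordinate. Let $\bar z=K^{-1}\sum_{k<K}\norm{\vz_k}$ and $\hat\vz_k=\vz_0+k\gamma'\vb_n$. Then $\norm{\vz_k-\hat\vz_k}\le3\lambda\gamma\bar z\le\bar z$, so $\sum_{k<K}\norm{\hat\vz_k}\le2K\bar z$. The identity $\vz_0=2\hat\vz_k-\hat\vz_{2k}$ holds for the at least $K/2$ indices with $2k<K$. Taking norms and summing gives $\norm{\vz_0}\le12\bar z$.

Let $E^i$ be the contribution of round $i$ to $E_q$, and let $\vu^i$ be the value of $\vu$ at the start of that round. We have shown that $\gamma\norm{\vu^i}\le12E^i/w_{\min}$. In particular $\gamma\norm{\vu_q}\le CE_q$. With $\vxi^i=\vw^i-|\vw^i|\one/N$, we also have $\norm{\vu^{i+1}-\vu^i-\gamma\vxi^i}\le E^i$. Since participation is partial, $c\le\norm{\vxi^i}\le1$. Expanding the square, and using the boundedness of $\vu^i$, gives $\norm{\vu^{i+1}}^2\ge\norm{\vu^i}^2+c\gamma^2-CE^i$. Summing over rounds,
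\begin{equation}\label{eq:uepoch}
\norm{\vu_{q+1}-\vu_q-\gamma\vxi_q}\le E_q,\qquad
\norm{\vu_{q+1}}^2-\norm{\vu_q}^2\ge c\gamma^2-CE_q.
\end{equation}

Next we choose a $C$-Lipschitz function $\Psi_r$, vanishing at $0$, with
\[
\E\Psi_r(\vu+\gamma\vxi_a)-\Psi_r(\vu)\ge r\gamma-\beta-2M\gamma(\norm{\vu}+M\gamma).
\]
For $\kappa=0$ take $\Psi_r(\vu)=\ip{\vl_1,\vu}$. For $\kappa=\infty$ take $\Psi_r=0$. Otherwise take $\Psi_r(\vu)=r^2\Psi(\vu/r)$, where $\Psi$ comes from Lemma~\ref{lem:potential} with $D=r^{-\alpha}$, and put $\theta=\gamma/r$. For the last sentence of the lemma, use the second version of $\Psi$ with $D=r^{-2^{1-\kappa}}$.

Finally set $\Theta(\vu)=\Psi_r(\vu)+C'\norm{\vu}^2$, with a sufficiently large constant $C'$. By \eqref{eq:uepoch},
\[
\E_q\Theta(\vu_{q+1})-\Theta(\vu_q)\ge r\gamma-\beta+\gamma^2-C\,\E_qE_q.
\]
The function $\Theta$ is $C$-Lipschitz on the invariant ball, and $\norm{\vu_{q+1}-\vu_q}\le C\gamma$. The claims follow on choosing $C_1$ and then $C_2$ large enough.
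\end{proof}

From now on, $c_0=\min\{\lambda/(8C_1^2),\,C_2^{-2}\}$.

\subsection{Proof of Theorem~\ref{thm:nc}(b) and (c)}

\textit{The instance.} Put
\[
\delta=2\epsilon/\lambda,\qquad r=3\delta/c_0,\qquad R=F_0/(4\epsilon\delta).
\]
By the hypothesis on $\epsilon$, we may assume $r\le1$ and $\epsilon\le F_0/16$. Then $\delta\le1/384$. Define $J_1,J_2$ by $J_1(0)=J_2(0)=0$ and
\[
J_1'(s)=-\min\{1,(R+1-s)_+\},\qquad J_2'(t)=2\min\{t_+,1\}.
\]
Fix a function $\chi$ with Lipschitz derivative such that $\chi=0$ on $(-\infty,1]$, $\chi=1$ on $[17,\infty)$ and $0\le\chi'\le1/8$. Let
\[
J(s,t)=J_1(s)+J_2(t)+8\chi(t)\sin s.
\]
Its gradient is Lipschitz with an absolute constant, and $J\ge-R-9$. Its partial derivatives satisfy $|J_s|\le9$ and $0\le J_t\le3$, as well as:
\begin{itemize}
\item[(J1)] If $s\le R$ and $t\le1$, then $J_s=-1$. If $t\ge1$, then $J_t\ge1$.
\item[(J2)] If $t\ge17$ and $s$ is within distance $1$ of $2\pi\mathbb Z$, then $J_s-J_t\ge8\cos1-3>0$.
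\end{itemize}
The coordinates of the instance are $(\vu,v,\tilde v)\in V_0\times\R^2$, and it starts at the origin. In \eqref{eq:instance}, take $y=\tilde v-v$ and the additional term $\delta^2J(v/\delta,y/\delta)$. The initial gap is at most $\lambda\delta^2(R+9)=F_0/2+18\epsilon\delta\le F_0$.

The coordinate $v$ measures progress along a ramp. A large $\vu$ pushes $v$ back and widens the gap $y$. While the gap is wide, the sine term stops $v$ from advancing.

\textit{The gradient is large on the ramp.} We have
\[
\partial_vf=\lambda(p+\delta J_s-\delta J_t),\qquad\partial_{\tilde v}f=\lambda(-p+\delta J_t),\qquad\norm{\nabla_{\vu}f}\ge\lambda\norm{\vu}.
\]
Let $v\le R\delta$. If $y\le\delta$, then $\partial_vf+\partial_{\tilde v}f=-\lambda\delta$ by (J1). If $y>\delta$, then $p\le\norm{\vu}$, so $\partial_{\tilde v}f+\norm{\nabla_{\vu}f}\ge\lambda\delta$. In both cases,
\begin{equation}\label{eq:large}
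v\le R\delta\quad\Longrightarrow\quad\norm{\nabla f}\ge\lambda\delta/\sqrt2>\epsilon.
\end{equation}

\textit{One epoch.} Write $\gamma=\gamma_q$ and $\gamma'=\gamma/K$. A local step changes $v$ and $y$ as follows:
\begin{equation}\label{eq:step}
v^+=v-\gamma'\lambda\big(p+\delta(J_s-J_t)\big),\qquad
y^+=y+\gamma'\lambda\big(2p+\delta(J_s-2J_t)\big).
\end{equation}
Here $|J_s-J_t|\le12$ and $|J_s-2J_t|\le15$. Since $p\ge-2y$, the set $\{y\ge-4\delta\}$ is invariant. Since $p\ge0$ and $\lambda M\le1/16$, all points of epoch $q$ satisfy
\begin{equation}\label{eq:within}
v\le v_q+\gamma\delta,\qquad y\ge y_q-\delta.
\end{equation}
Let $P_q=[p]_q$. Summing \eqref{eq:step},
\begin{equation}\label{eq:vy}
v_{q+1}-v_q\le-\lambda P_q+12\lambda M\gamma\delta,\qquad
y_{q+1}-y_q\le2\lambda P_q+15\lambda M\gamma\delta.
\end{equation}
Along the local trajectory of client $n$ in round $i$, we have $y\le y_q+2\lambda P_q+2\lambda\gamma\bar p^{\,i,n}+\delta$, where $\bar p^{\,i,n}$ is the average of $p$ over its $K$ evaluation points. Therefore $[y]_q\le M\gamma((y_q)_++\delta)+2\lambda(M+1)P_q$. Since $\norm{\vu}\le p+y$ by \eqref{eq:push},
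\begin{equation}\label{eq:EP}
E_q\le2P_q+M\gamma\big((y_q)_++\delta\big).
\end{equation}

\textit{A supermartingale.} Let $b(v)$ be the smallest multiple of $2\pi\delta$ that is at least $v$. Define $\Phi=\max\{\Phi',\Phi''\}$, where
\[
\Phi'=-v-y/4+c_0\Theta(\vu)+11\delta,\qquad\Phi''=-b(v)\in[-v-7\delta,-v].
\]
Write $\Phi_q$ for its value at $\vx_q$. We claim that
\begin{equation}\label{eq:super}
\E_q\exp(-\Phi_{q+1})\le\exp(-\Phi_q+\beta).
\end{equation}

\emph{Case 1: $\Phi'_q\ge\Phi''_q$.} Then $(y_q)_+\le4c_0C_1\norm{\vu_q}+72\delta$. By \eqref{eq:basic} and $4Mc_0C_1^2\le1/2$, inequality \eqref{eq:EP} gives $E_q\le4P_q+146M\gamma\delta$. By \eqref{eq:vy}, the increment of $-v-y/4$ is at least
\[
\lambda P_q/2-\gamma\delta\ge\lambda E_q/8-3\gamma\delta\ge c_0(C_1E_q-r\gamma).
\]
Thus $\Phi_{q+1}-\Phi_q\ge\Phi'_{q+1}-\Phi'_q\ge c_0X_q$. Hoeffding's lemma and \eqref{eq:X} give
\[
\E_qe^{-c_0X_q}\le\exp\big(c_0\beta-c_0\gamma^2+c_0^2C_2^2\gamma^2/2\big)\le e^\beta.
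\]

\emph{Case 2: $\Phi'_q<\Phi''_q$.} It suffices to show that $v_{q+1}\le b(v_q)$, since then $\Phi_{q+1}\ge\Phi''_{q+1}\ge\Phi''_q=\Phi_q$.

Suppose first that $y_q\ge18\delta$. By \eqref{eq:within}, $y\ge17\delta$ throughout the epoch. By (J2), a local step from $v\in[b(v_q)-\delta,b(v_q)]$ does not increase $v$. Any other local step increases $v$ by at most $\delta$. So $v\le b(v_q)$ is preserved.

Suppose next that $y_q<18\delta$. From $\Phi'_q<-v_q$ we get $c_0C_1\norm{\vu_q}>6\delta$. By \eqref{eq:basic}, $E_q\ge6\gamma\delta/(c_0C_1^2)\ge48M\gamma\delta$. Then \eqref{eq:EP} gives $P_q\ge12M\gamma\delta$, and \eqref{eq:vy} gives $v_{q+1}\le v_q$. This proves \eqref{eq:super}.

\textit{Proof of (b).} The process $\exp(-\Phi_q-\beta q)$ is a nonnegative supermartingale that starts below $1$. Let $x=F_0/(16\epsilon)\ge1$. By the maximal inequality for such processes, with probability at least $1-e^{-x}$ we have $-\Phi_q\le\beta q+x$ for all $q$. Also $\Phi_q\le-v_q+12\delta+c_0C_1/\lambda\le-v_q+1/2$. On this event,
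\begin{equation}\label{eq:progress}
v_q\le\beta q+x+1/2\qquad\text{for all }q.
\end{equation}
By \eqref{eq:within}, as long as $\beta q\le F_0/(8\epsilon)$, every point of epoch $q$ has $v\le F_0/(4\epsilon)=R\delta$. By \eqref{eq:large}, its gradient norm exceeds $\epsilon$. For $\kappa\ge1$ we have $\beta\le C\epsilon^{2+\alpha}$, so this covers $cF_0\epsilon^{-3-\alpha}$ epochs. For $\kappa=0$ we have $\beta=0$, so it covers all epochs.

\textit{Proof of (c).} For $\kappa=\infty$ this is (b). Otherwise use the second choice of $\beta$ in Lemma~\ref{lem:noise}, and stop the supermartingale at the first epoch with $\gamma_q<\beta/r$. This gives \eqref{eq:progress} up to that epoch. From then on, $v$ grows by at most $\gamma_q\delta\le\beta$ per epoch, by \eqref{eq:within} and $\delta\le r$. So \eqref{eq:progress} holds for all $q$, and we conclude as before.\qed

\subsection{Proof of Theorem~\ref{thm:sc}(b)}

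Use the coordinates $(\vu,y)\in V_0\times\R$, the additional term $y^2/2$ in \eqref{eq:instance}, and the starting point $(0,1)$. Every $f_n$ is $\lambda$-strongly convex, $f$ has minimum $0$ at the origin, and $f(\vx_0)=\lambda/2\le1$.

By \eqref{eq:push}, a local step of size $\gamma'$ gives $y^+\ge(1-2\gamma'\lambda)y+\gamma'\lambda\norm{\vu}$. So $y$ stays nonnegative, and a round gives $y^{i+1}\ge(1-2\gamma_q\lambda)(y^i+\lambda E^i)$. Over an epoch,
\begin{equation}\label{eq:meter}
y_{q+1}\ge(1-2M\lambda\gamma_q)(y_q+\lambda E_q)\ge(1-\gamma_q/2)y_q+\lambda E_q/2.
\end{equation}
Apply Lemma~\ref{lem:noise} with $r=Q^{-1+2^{-\kappa}}$, so that $\beta Q\le r$. Let $\Phi_q=y_q+c_0\Theta(\vu_q)$. By \eqref{eq:basic}, $\gamma_q|\Theta(\vu_q)|\le C_1^2E_q$. Since $c_0(C_1+C_1^2)\le\lambda/2$, combining \eqref{eq:X} and \eqref{eq:meter} gives
\[
\E_q\Phi_{q+1}\ge(1-\gamma_q/2)\Phi_q+c_0r\gamma_q-c_0\beta.
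\]
The step sizes are deterministic and $\Phi_0=1\ge2c_0r$. By induction, $\E\Phi_q\ge2c_0r-c_0\beta q\ge c_0r$ for all $q\le Q$.

Next, \eqref{eq:basic} gives $\lambda E_q\ge\gamma_qc_0C_1\norm{\vu_q}\ge\gamma_q(\Phi_q-y_q)$. So \eqref{eq:meter} implies
\[
\E y_{q+1}\ge(1-\gamma_q)\E y_q+\gamma_qc_0r/2.
\]
Hence $\E y_q\ge c_0r/2$ for all $q\le Q$, and the same holds for the $y$-coordinate of $\hat\vx$. Since $f\ge\lambda y^2/2$, Jensen's inequality gives $\E f(\hat\vx)\ge\lambda c_0^2r^2/8$.\qed

\section{Special Cases}\label{app:cases}

\begin{proof}[Proof of Example~\ref{ex:tree}]
Put the root at level $0$. Let $H_i$ be the space of zero-sum vectors that are constant on the leaves below each node of level $i$. Thus $H_0=\{0\}$ and $H_k=V_0$. A protocol that addresses level $i$ has its imbalance in $H_{i+1}\setminus H_i$. The means of the protocols at level $i$ sum to zero and span $H_i$. By induction, for $1\le j\le k$, the set $\cC_j=\cB_j$ consists of the protocols at levels $0,\ldots,k-j$, and $V_j=H_{k-j}$. Finally $V_k=\{0\}$ gives $\cC_{k+1}=\emptyset$. If the menu contains only level $i$, then $V_1=H_i$ and $\cC_2=\emptyset$, so its depth is $1$.
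\end{proof}

\begin{proof}[Proof of Example~\ref{ex:hall}]
A protocol is a map from available sets to their $S$-subsets. Write any $\vl\in\R^N$ as a multiple of $\one$ plus $\sum_it_i\one_{U_i}$, where $t_i>0$ and the $U_i$ are its nonempty proper superlevel sets. Choosing the $S$ available clients with the largest $\ell_n$ maximizes the weight of every $U_i$ at once. Therefore
\begin{equation}\label{eq:hall}
\ip{\vl,\vxi_a}\le\sum_it_iX_{U_i},\qquad\max_{a\in\cA}\ip{\vl,\vm_a}=\sum_it_i\,\E X_{U_i}.
\end{equation}
By separation, $\cB_1\ne\emptyset$ if and only if $\E X_U\ge0$ for all $U$. Assume this from now on.

Suppose that some $X_U$ has mean zero and positive variance. Then $\ip{\one_U,\vm_a}\le0$ for all $a$, so equality holds on $\cB_1$. Hence $\one_U\perp V_1$, and $\ip{\one_U,\vxi_a}=X_U$ almost surely for $a\in\cB_1$. No such $a$ lies in $\cC_2$. Since $\cB_2\subseteq\cB_1\cap\cC_2$, we get $\kappa=1$.

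Otherwise, $\E X_U=0$ implies $X_U=0$ almost surely. Let $\vl\perp V_1$. For all large $t$, the vector $\vl'=\vl-t\vl_1$ has $\ip{\vl',\vm_a}\le0$ for every $a$, with equality on $\cB_1$. By \eqref{eq:hall}, each nonempty proper superlevel set $U$ of $\vl'$ has $\E X_U=0$, and so $\ip{\vl',\vxi_a}\le0$ almost surely. For $a\in\cB_1$ this variable has mean zero, so it vanishes. Using two values of $t$ gives $\ip{\vl,\vxi_a}=0$. Thus $\cB_1\subseteq\cC_2$, which gives $\cB_2=\cB_1$, $V_2=V_1$ and $\kappa=\infty$.

If $A$ is uniform of size $S$, every $X_U$ has mean zero, and singletons have positive variance. If it is uniform of size $S+1$, let $Y=|A\cap U|$. Then $\min\{Y,S\}/S\ge Y/(S+1)$, with strict inequality when $0<Y\le S$. This event has positive probability, so $\E X_U>0$.
\end{proof}

\begin{proof}[Proof of Example~\ref{ex:drop}]
By symmetry, inviting the set $I$ gives mean imbalance $\one_I/S-\one/N$. These vectors sum to zero and span $V_0$. So $V_1=V_0$ and $\kappa=\infty$.
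\end{proof}

\begin{proof}[Proof of Example~\ref{ex:markov}]
The proof of Theorem~\ref{thm:nc}(b) uses only that each plan, given the past, has the law of a protocol in the menu. It therefore applies to the union of the menus. For the upper bound, simulate the rule of Theorem~\ref{thm:nc}(a). Before each of its epochs, use step size zero until a state offering the required protocol is reached. Choosing protocols uniformly at random achieves this in bounded expected time. By Markov's inequality, with probability at least $3/4$ the simulation ends within $CQ_\alpha$ epochs, and with probability at least $3/4$ it visits an $\epsilon$-stationary point.
\end{proof}

\end{document}
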